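# A Sharp Coning Bias in Sampled and Delayed Distributed Optimization on SO(3) over Tree Interaction Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the signum–gradient protocol of Wang and Ren on the rotation group when its commands are sampled with period $h$ and applied $m$ periods late. Let $\alpha$ and $\gamma$ be its consensus and gradient gains. Under their tree, convexity, boundary and gain assumptions, and for small $h$, we bound the steady-state distance to the minimizer by
$$B=\frac{\alpha^2h}{4\gamma\mu}\,\cot\frac{\pi}{4m+2}\,\sum_i(\deg i)^2$$
plus $O(\alpha h+\alpha^3h^2/\gamma)$, where $\mu$ is a monotonicity constant of the summed gradient. On every tree and for every $m\ge1$, identical squared-distance costs attain $B$ to leading order on an open set of initial histories. The term $B$ is absent in Euclidean space, and it grows with the gain ratio that the continuous-time theory requires to be large. For the same costs, large $B$ and small $\alpha h$, the whole network can leave the operating ball. The cause is an attracting rotating wave, which noncommutativity turns into a common drift. A local half-angle correction removes $B$ from the error bound.

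## I. Introduction

Spacecraft and camera networks that negotiate a common attitude do so through digital controllers. Measurements are sampled, and commands take effect after a delay. A discontinuous feedback law then chatters instead of sliding. One expects the resulting error to be comparable to the chattering amplitude. On $\mathrm{SO}(3)$, the ratio between the two can be arbitrarily large.

Signum coupling gives finite-time agreement in Euclidean distributed optimization [1] and in attitude synchronization [2]. Wang and Ren [3] combine it with Riemannian gradient descent on $\mathrm{SO}(3)$. On trees, they prove invariance of an operating ball and, for a sufficiently large gain ratio, finite-time consensus and exponential convergence. Their boundary condition does not follow from strong convexity [4]. They leave sampled-data implementations open.

In Euclidean space, the constant-step signum iteration has an error proportional to the step [5], and related chattering bounds hold for resource allocation [6]. In [5] the antisymmetric coupling cannot move the average state. The intrinsic iteration of [7] applies to $\mathrm{SO}(3)$, but it uses smooth coupling without delay. These results do not determine how chattering moves a common attitude.

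Two known phenomena underlie our example. Body rates of zero mean can produce a net rotation, called *coning* in inertial navigation [8], [9]. Delayed attraction can produce circular motion in swarms [10] and in constant-speed particles [11]. Attracting rotations also occur in consensus on spheres over directed graphs [12]. We show that the first two phenomena combine in the protocol of [3], and we compute the largest bias that can result.

*This paper contributes three results.*

(i) We bound the steady-state error for small $h$ and all costs admitted in [3]. The tree enters the leading term only through its sum of squared degrees. The proof uses a multiplier in the spirit of Zames and Falb [13]; see Theorem 1(i) and Lemma 4.

(ii) For squared-distance costs and $m\ge1$, we construct a matching orbit on every tree. The underlying wave is attracting, so the bias occurs on an open set. When $B$ is large, so does escape from the ball; see Theorem 1(ii)–(iii) and Lemma 5.

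(iii) We remove the leading term by a correction that needs no additional measurement; see Theorem 1(iv).

Section VI evaluates the leading term on small trees.

## II. Preliminaries

### A. Geometry of SO(3)

We identify $\mathfrak{so}(3)$ with $\mathbb R^3$, so that $d(R,Q)=\|\log(R^\top Q)\|$. Gradients are written in body coordinates. Put $e_{ij}=\log(R_i^\top R_j)=-e_{ji}$ and $\operatorname{sgn}z=z/\|z\|$, with $\operatorname{sgn}0=0$. Inner products and norms of stacked vectors are Euclidean.

The Baker–Campbell–Hausdorff formula reads
$$\log(\exp x\exp y)=x+y+\tfrac12x\times y+O\big((\|x\|+\|y\|)^3\big).\tag{1}$$
For $r=\|\xi\|\le3$,
$$\log(\exp\xi\exp\zeta)=\xi+J(\xi)\zeta+O(\|\zeta\|^2),\tag{2}$$
where $J(\xi)=I+\frac12\xi^\wedge+r^{-2}(1-\frac r2\cot\frac r2)(\xi^\wedge)^2$ and $\xi^\wedge z=\xi\times z$. Thus $J\xi=J^\top\xi=\xi$, and $a^\top Ja\ge\frac r2\cot\frac r2$ for unit vectors $a$.

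### B. Motion of the mean

Attitudes $R_1,\dots,R_n$ in a small ball have a Karcher mean $\bar R$ that depends smoothly on them. It is characterized by $\sum_iy_i=0$, where $y_i=\log(\bar R^\top R_i)$.

**Lemma 1 (Mean increment).** *If $R_i^+=R_i\exp\nu_i$, with $y$ and $\nu$ small, then $\bar R^+=\bar R\exp\zeta$, where*
$$n\zeta=\sum_i\nu_i+\tfrac12\sum_iy_i\times\nu_i+O\big(\|\nu\|(\|y\|+\|\nu\|)^2\big),$$
$$y_i^+=y_i+\nu_i-\zeta+O\big(\|\nu\|(\|y\|+\|\nu\|)\big).$$

*Proof.* Smoothness gives $\zeta=O(\|\nu\|)$. Apply (1) to $\exp y_i^+=\exp(-\zeta)\exp y_i\exp\nu_i$. Up to cubic terms that vanish at $\nu=0$,
$$y_i^+=y_i+\nu_i-\zeta+\tfrac12y_i\times\nu_i-\tfrac12\zeta\times(y_i+\nu_i).$$
Now sum over $i$. The result first shows that $\sum_i\nu_i-n\zeta$ is quadratic. Hence $\zeta\times\sum_i\nu_i$ is cubic, and both claims follow. ∎

## III. Problem Statement and Assumptions

Agents $1,\dots,n$, with $n\ge2$, obey $\dot R_i=R_i\omega_i^\wedge$. Let $\mathcal C$ be the closed ball of radius $\rho<\pi/2$ about $R_c$. Each cost $f_i$ is $C^2$ near $\mathcal C$, and $F=\sum_if_i$. The hypotheses are those of [3].

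**Assumption 1 (Tree).** The graph is an undirected tree with edge set $\mathcal E$, neighbor sets $\mathcal N_i$ and degrees $\kappa_i$. We write $Z=\sum_i\kappa_i^2$.

**Assumption 2 (Costs).** On $\mathcal C$, the sum $F$ is geodesically strongly convex with an interior minimizer $R^*$, and $\|\nabla f_i\|\le M$. On $\partial\mathcal C$, each $-\nabla f_i$ points weakly inward.

**Assumption 3 (Gains).** The gains satisfy $\alpha/\gamma\ge K$ for a fixed $K>nM/2$.

Fix $\mu>0$ such that
$$\langle\nabla F(R),\log(R^{*\top}R)\rangle\ge\mu\,d^2(R,R^*),\qquad R\in\mathcal C.\tag{3}$$
The strong convexity modulus is one admissible choice.

**Remark 1 (Reference costs).** Our lower bounds use $f_i=\frac12d^2(\cdot,R_c)$, defined where $d(\cdot,R_c)<\pi$. These costs satisfy Assumption 2 with $R^*=R_c$, $\nabla f_i(R)=\log(R_c^\top R)$ and $M=\rho$. For them we take $\mu=n$, which gives equality in (3).

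We use one result from [3].

**Proposition 1 (Wang and Ren).** *Under Assumptions 1 and 2, let $0\le\gamma'\le1/K$. Consider an absolutely continuous curve that starts in $\mathcal C^n$ and satisfies*
$$\omega_i=\sum_{j\in\mathcal N_i}u_{ij}-\gamma'\nabla f_i(R_i)\quad\text{a.e.},$$
*where $u_{ji}=-u_{ij}$, $\|u_{ij}\|\le1$, and $u_{ij}=\operatorname{sgn}e_{ij}$ when $0<d(R_i,R_j)<\pi$. The curve stays in $\mathcal C^n$ and is in consensus from time $T=n^2\rho/(2-nM/K)$ onward.*

This is what Steps 1 and 2 of the proof of [3, Theorem 1] establish. That theorem is stated for Filippov solutions with positive gains. The two steps use only the displayed inclusion and also apply at $\gamma'=0$.

## IV. Protocol and Main Result

The law of [3] is $\omega_i=\alpha s_i-\gamma\nabla f_i$, where $s_i=\sum_{j\in\mathcal N_i}\operatorname{sgn}e_{ij}$. Put $\eta=\alpha h$ and $\varepsilon=\gamma h$. A zero-order hold with period $h$ and integer latency $m\ge0$ gives exactly
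$$R_i^{k+1}=R_i^k\exp\big(v_i^k-\varepsilon\nabla f_i(R_i^{k-m})\big),\qquad v_i^k=\eta s_i^{k-m}.\tag{4}$$
A *history* is a choice of $R_i^k\in\mathcal C$ for all $i$ and $-m\le k\le0$. The simulations in [3] use (4) with $m=0$.

The *corrected law* replaces $v_i^k$ in (4), for $k\ge m$, by
$$P_i^kv_i^k,\qquad P_i^k=\exp\big(-\tfrac12\log((R_i^{k-m})^\top R_i^k)\big).\tag{5}$$
Agent $i$ can compute $P_i^k$ from its own preceding $m$ commands.

Define
$$q=2m+1,\qquad\varphi=\frac{\pi}{2q},\qquad B=\frac{Z\cot\varphi}{4\mu}\,\frac{\eta^2}{\varepsilon}.$$
All constants, including those in $O(\cdot)$, may depend on the tree, the costs, $m$, $K$, $\rho$ and $\mu$. They do not depend on $\alpha$, $\gamma$, $h$ or the history.

**Theorem 1 (Coning bias on trees).** *Under Assumptions 1–3, there are $c_0,C>0$ such that the following hold whenever $\alpha h\le c_0$.*

*(i) Upper bound. If $B+\alpha^3h^2/\gamma\le c_0$, then the solution of (4) from every history exists for all $k$. It eventually satisfies $d(R_i^k,R_j^k)\le C\alpha h$ for all $i,j$, and*
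$$\limsup_{k\to\infty}\max_id(R_i^k,R^*)\le B+C\big(\alpha h+\alpha^3h^2/\gamma\big).$$

*(ii) Matching orbit. For $m\ge1$, the reference costs and $B\le2$, the recursion (4) has a solution such that*
$$(1-C\alpha h)B\le d(R_i^k,R^*)\le B+C\alpha h\qquad\text{for all }i\text{ and all }k\in\mathbb Z.$$

*(iii) Open sets of histories. Take $m\ge1$ and the reference costs. Under the condition in (i), a nonempty open set of histories gives*
$$\liminf_{k\to\infty}\max_id(R_i^k,R^*)\ge(1-CB)B.$$
*If instead $B\ge C$, a nonempty open set of histories leads to a step at which every agent is farther than $\pi/2$ from $R_c$.*

*(iv) Correction. For the law (5), statement (i) holds with $B$ replaced by $0$ throughout.*

**Corollary 1 (Worst-case error).** *Take $m\ge1$, the reference costs and $B$ sufficiently small. Let $E_{\rm wc}$ be the supremum over histories of $\limsup_k\max_id(R_i^k,R^*)$ for (4). Then*
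$$1-O(\alpha h)\le E_{\rm wc}/B\le1+O(\gamma/\alpha).$$

*Proof.* For $m\ge1$ we have $\eta=O(B\gamma/\alpha)$ and $\eta^3/\varepsilon=O(\eta B)$. The orbit in (ii) lies in $\mathcal C$ when $B$ is small. Apply (i) and (ii). ∎

The ratio tends to one as $B\to0$ and $\alpha/\gamma\to\infty$. The coefficient of $B$ therefore cannot be lowered on any tree.

**Remark 2 (Comparison with Euclidean space).** In $\mathbb R^3$, the identity $\sum_iv_i^k=0$ removes the signum terms from the motion of the average. Disagreement of order $\alpha h$ then gives an error of order $\alpha h$, however small $\gamma$ is. On $\mathrm{SO}(3)$ with $m\ge1$, the worst-case error is larger by a factor of order $\alpha/\gamma$.

## V. Proof of the Main Result

Put $\sigma=\eta^3+\varepsilon\eta$, and note that $\varepsilon\le\eta/K$.

### A. Reduction to the mean

Choose a slightly larger concentric closed ball $\mathcal C'$, of radius below $\pi/2$, on which $\|\nabla f_i\|\le M'<2K/n$. For the upper bounds, extend the costs from $\mathcal C'$ to $C^2$ functions on $\mathrm{SO}(3)$, and set $\operatorname{sgn}e_{ij}=0$ at distance $\pi$. We will show that solutions stay in $\mathcal C'$, so these conventions have no effect.

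Let $W_0(y)=\sum_{\{i,j\}\in\mathcal E}\|y_j-y_i\|$. By (1), $e_{ij}=y_j-y_i+O(\|y\|^2)$. Grouping terms by edges gives
$$\sum_iy_i\times s_i=O(\|y\|^2),\qquad\langle y,s\rangle=-W_0(y)+O(\|y\|^2).\tag{6}$$
Define the *coning vector* $A^k=\frac12\sum_iy_i^k\times v_i^k$.

**Lemma 2 (Approximate consensus).** *Let $\delta$ be small, and let $\eta$ be sufficiently small in terms of $\delta$. For every history there is a step $k_1$ up to which all agents stay within $O(\delta)$ of $\mathcal C$. For $k\ge k_1$, as long as the agents remain in $\mathcal C'$, we have $\|y^k\|=O(\eta)$ and*
$$y^{k+1}=y^k+v^k+O(\eta^2+\varepsilon),\tag{7}$$
$$n\zeta^k=A^k-\varepsilon\nabla F(\bar R^k)+O(\sigma),\tag{8}$$
$$A^k=\tfrac12\sum_i\sum_{l=1}^mv_i^{k-l}\times v_i^k+O(\sigma).\tag{9}$$
*The implied constants do not depend on $\delta$.*

*Proof.* We first claim that the agents stay within $\delta$ of $\mathcal C$ up to step $k_0=\lceil T/\eta\rceil$, and that $\|y^{k_0}\|\le\delta$. Otherwise, take counterexamples with $\eta\to0$ and interpolate them geodesically in the time $t=k\eta$. The curves are uniformly Lipschitz. Along a subsequence, they converge uniformly on $[0,T+1]$, the ratio $\varepsilon/\eta$ converges, and the delayed edge signs converge weakly-$*$. The delay $m\eta$ tends to zero, and $\operatorname{sgn}$ is continuous away from zero. The limit therefore satisfies the inclusion of Proposition 1, a contradiction.

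On a tree, a zero-sum vector $y$ is a sum over edges of $y_j-y_i$ times the centered indicator of one side of the edge. Each centered indicator has norm at most $\sqrt n/2$. Hence $W_0(y)\ge2\|y\|/\sqrt n$. Lemma 1, (6) and $y^k-y^{k-m}=O(\eta)$ now give
$$\|y^{k+1}\|^2-\|y^k\|^2\le-2\eta\Big(\frac2{\sqrt n}-\frac{M'\sqrt n}K\Big)\|y^k\|+O(\eta\|y^k\|^2+\eta^2).$$
The bracket is positive. For small $\delta$, the norm $\|y^k\|$ thus falls by at least a fixed multiple of $\eta$ per step until it is $O(\eta)$. It then remains $O(\eta)$, because one step changes it by $O(\eta)$. This phase lasts $O(\delta/\eta)$ steps, during which the agents move by $O(\delta)$.

Let $k_1$ be $m$ steps later. Since $\sum_iv_i^k=0$, Lemma 1 gives (7) and (8). By (6), $\sum_iy_i^{k-m}\times v_i^k=O(\eta^3)$. Subtracting this from $2A^k$ and using (7) gives (9). ∎

### B. The largest coning rate

In this subsection and the next, $m\ge1$. Then $3/2\le q\sin\varphi\le\pi/2$ and $\cos^2\varphi\ge3/4$. Define the positive weights
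$$\beta=\frac1{q\sin\varphi},\qquad\beta'=\frac{1-\beta}{\cos\varphi}.$$

**Lemma 3 (Trigonometric bounds).** *For $0\le t\le\pi$,*
$$\beta(\cos t-\cos qt)+\beta'\sin qt\le(\cot\varphi+\beta'\sin\varphi)\sin t,$$
$$\beta'\sin qt\le\cot\varphi\,\sin t.$$

*Proof.* Put $\ell=\beta'/\beta=(q\sin\varphi-1)/\cos\varphi$. Since $\pi/2-1<3/4$, we have $0<\ell\le\cos\varphi$. Thus $\beta'q=\ell/\sin\varphi\le\cot\varphi$. The second inequality follows from $\sin qt\le q\sin t$.

The first inequality says that $g\ge0$, where
$$g(t)=N\sin t-\cos t+\cos qt-\ell\sin qt,\qquad N=q\cos\varphi+\ell\sin\varphi.$$
Substitution gives $g(0)=g(\varphi)=g'(\varphi)=0$.

On $(0,2\varphi]$, consider $G=g'\sin t-g\cos t=\sin^2t\,(g/\sin t)'$. Its derivative is
$$G'=(q^2-1)(\ell\sin qt-\cos qt)\sin t,$$
which changes sign once, from negative to positive. Since $G(0)=G(\varphi)=0$, the function $G$ is negative before $\varphi$ and positive after it. So $g/\sin t$ has its minimum, zero, at $\varphi$.

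On $[2\varphi,\pi-2\varphi]$,
$$g\ge N\sin2\varphi-\cos2\varphi-\sqrt{1+\ell^2}=2q\sin\varphi-1-\sqrt{1+\ell^2}\ge2-\sqrt2.$$
Finally, for $0\le x\le2\varphi$,
$$g(\pi-x)=(N\sin x-\ell\sin qx)+(\cos x-\cos qx)\ge0,$$
because $N\ge q\ell$ and $qx\le\pi$. ∎

For sequences of functions of a unit vector $a$, write $X^k\preceq Y^k$ if
$$X^k\le Y^k+\Psi^k(a)-\Psi^{k+1}(a)+O(\sigma)$$
for some functions $\Psi^k$ whose suprema and Lipschitz constants are $O(\eta^2)$. Write $\simeq$ for the corresponding equality. Consider a quadratic expression in the $y$'s and $v$'s whose coefficients are polynomial in $a$. It is $\simeq$ to each of its fixed time shifts, since the difference telescopes.

**Lemma 4 (Coning bound).** *In the setting of Lemma 2, for $k\ge k_1+m$,*
$$\langle a,A^k\rangle\preceq\tfrac14Z\eta^2\cot\varphi=\varepsilon\mu B.$$

*Proof.* Let $x_\perp$ be the projection of $x$ onto $a^\perp$, and put $Sx=\sin\varphi\,x_\perp+\cos\varphi\,a\times x$. This map has norm one. Applying it to each agent and grouping by edges gives $-\langle y,Sv^l\rangle\le\eta W_0(y)$ for all $y$ and $l$. By (6), therefore,
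$$\langle y^{k-m},Sv^{k-m}\rangle-\langle y^{k-m},v^k\rangle\ge-O(\eta^3).\tag{10}$$

Squaring (7) gives $\langle y^k,v^k\rangle\simeq-\frac12\|v^k\|^2$, and the same holds for the projections. Hence
$$\langle y^{k-m},Sv^{k-m}\rangle\simeq-\tfrac12\sin\varphi\,\|v_\perp^k\|^2-2\cos\varphi\,\langle a,A^k\rangle,$$
$$-\langle y^{k-m},v^k\rangle\simeq\tfrac12\|v^k\|^2+\sum_{l=1}^m\langle v^{k-l},v^k\rangle.$$
Insert these in (10) and multiply by $2\beta'$. Add $4\beta$ times the $a$-component of (9). Since $\beta+\beta'\cos\varphi=1$, we obtain $4\langle a,A^k\rangle\preceq H^k$, where
$$H^k=2\beta\sum_i\sum_{l=1}^m\langle a,v_i^{k-l}\times v_i^k\rangle+\beta'\Big(\|v^k\|^2+2\sum_{l=1}^m\langle v^{k-l},v^k\rangle-\sin\varphi\,\|v^k_\perp\|^2\Big).$$

Identify $a^\perp$ with $\mathbb C$, so that $\langle a,x\times x'\rangle=\operatorname{Im}(\overline{x_\perp}x'_\perp)$. Then $H^k$ splits into one planar and one axial form for each agent. Their symbols, obtained by substituting the sequence $e^{2\mathrm ikt}$ with $0<t<\pi$, are
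$$\frac{\beta(\cos t-\cos qt)+\beta'\sin qt}{\sin t}-\beta'\sin\varphi\qquad\text{and}\qquad\frac{\beta'\sin qt}{\sin t}.$$
Both are at most $\cot\varphi$ by Lemma 3.

By the Fejér–Riesz theorem, a nonnegative trigonometric polynomial of degree $m$ in $2t$ equals $|\sum_{l=0}^mp_le^{-2\mathrm ilt}|^2$ for some coefficients $p_l$. Apply this to $\cot\varphi$ minus each symbol. For the corresponding component $x^k$ of $v_i^k$, expand $|\sum_lp_lx^{k-l}|^2$ and shift each product so that its later index is $k$. This shows that $\cot\varphi\,\|v^k\|^2-H^k$ is $\simeq$ to a sum of squares. The bound $\|v^k\|^2\le Z\eta^2$ completes the proof. ∎

### C. An attracting wave on every tree

At the scale $y=\eta z$, the relative motion for the reference costs tends to
$$z_i^{k+1}=z_i^k+\sum_{j\in\mathcal N_i}\operatorname{sgn}(z_j^{k-m}-z_i^{k-m}),\qquad\sum_iz_i^k=0.\tag{11}$$
Write $\mathbb R^3=\mathbb C\oplus\mathbb R\mathbf e$. Choose signs $\chi_i=\pm1$ that differ across each edge, and put
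$$z_i^*=\frac{\chi_i\kappa_i}{2\sin\varphi}\in\mathbb R\subset\mathbb C.$$
Each edge contributes zero to $\sum_i\chi_i\kappa_i$, so $\sum_iz_i^*=0$. The signum sum at $z^*$ is $-2\sin\varphi\,z^*$. Since $e^{2\mathrm im\varphi}(e^{2\mathrm i\varphi}-1)=-2\sin\varphi$, the *wave* $z^k=e^{2\mathrm ik\varphi}z^*$ solves (11). Its coning vector attains the bound of Lemma 4:
$$\tfrac12\sum_iz_i^k\times(z_i^{k+1}-z_i^k)=\tfrac12\sin2\varphi\,\|z^*\|^2\,\mathbf e=\tfrac14Z\cot\varphi\,\mathbf e.\tag{12}$$

Let $L$ be the graph Laplacian with edge weights $1/(\kappa_i+\kappa_j)$. Perturb $z^*$ by $b_1+\mathrm ib_2+b_3\mathbf e$, with $b_1,b_2,b_3\in\mathbb R^n$. To first order, the signum sum changes by
$$-2\sin\varphi\,(\mathrm iLb_2+Lb_3\,\mathbf e).\tag{13}$$
The matrix $\operatorname{diag}(\chi)L\operatorname{diag}(\chi)$ is nonnegative and irreducible, and it fixes the positive vector $(\kappa_i)$. By the Perron–Frobenius theorem, the eigenvalues of $L$ on zero-sum vectors lie in $(0,1]$. The eigenvalue $1$ is simple, with eigenvector $z^*$.

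**Lemma 5 (Stability).** *In the frame rotating with the wave, the linearization of (11) has exactly three eigenvalues on the unit circle, counted with multiplicity. All others lie inside it.*

*Proof.* Restrict to an eigenvalue $\lambda\in(0,1]$ of $L$, and put $b=b_1+\mathrm ib_2$. By (13),
$$b_3^{k+1}=b_3^k-2\lambda\sin\varphi\,b_3^{k-m},\qquad e^{\mathrm i\varphi}b^{k+1}-e^{-\mathrm i\varphi}b^k=-2\lambda\sin\varphi\,b_2^{k-m}.$$
Apart from zero roots, the characteristic polynomials are
$$p_1(x)=x^m(x-1)+2\lambda\sin\varphi,$$
$$p_2(x)=x^m(x^2-2x\cos2\varphi+1)-2\lambda\sin^2\varphi\,(x+1).$$
The first is the polynomial studied by Levin and May [14].

At $\lambda=0$, the nonzero roots are $1$ for $p_1$ and $e^{\pm2\mathrm i\varphi}$ for $p_2$. There, $x^{-1}dx/d\lambda$ equals $-2\sin\varphi$ and $-\sin\varphi$, respectively. All roots therefore lie in the open unit disc for small $\lambda>0$. It remains to find the roots $x=e^{2\mathrm it}$ with $0\le t\le\pi/2$.

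For $p_1$, such a root satisfies $\mathrm ie^{\mathrm iqt}\sin t=-\lambda\sin\varphi$. The modulus gives $t\le\varphi$, and the argument gives $t\ge\varphi$. So $t=\varphi$ and $\lambda=1$. This root and its conjugate are simple, since $p_1'$ has no zero on the circle.

For $p_2$, such a root satisfies
$$(\sin^2\varphi-\sin^2t)e^{\mathrm iqt}=\lambda\sin^2\varphi\cos t.$$
This fails at $t=\pi/2$. Elsewhere $e^{\mathrm iqt}$ must be real, so $t=0$ or $t\ge2\varphi$. In the second case the left side has modulus at least $(4\cos^2\varphi-1)\sin^2\varphi\ge2\sin^2\varphi$, which is impossible. Hence $t=0$ and $\lambda=1$. This root is simple, since $p_2'(1)=(4m+2)\sin^2\varphi$.

No root meets the circle for $0<\lambda<1$. Continuity of the roots and simplicity of the eigenvalue $\lambda=1$ finish the proof. ∎

### D. Proof of Theorem 1

Write $\xi^k=\log(R^{*\top}\bar R^k)$ and $r^k=\|\xi^k\|$.

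*Step 1: Upper bound.* Choose $r_0>0$ so that the ball of radius $3r_0$ about $R^*$ lies in $\mathcal C$. By (9), $A^k=O(\varepsilon B+\sigma)$, also when $m=0$. Since $B+\sigma/\varepsilon\le2c_0$, equation (8) is an Euler scheme with step $\varepsilon$ for the field $-\nabla F/n$, perturbed by $O(c_0)$.

The unperturbed flow preserves $\mathcal C$ by Assumption 2. By (3), it carries $\mathcal C$ to within $r_0/2$ of $R^*$ in a fixed time. Choose $\delta$ small and then $c_0$ small. Grönwall's inequality shows that the agents stay in $\mathcal C'$ until a step $k\ge k_1+m$ with $r^k\le r_0$.

From then on, put $a^k=\xi^k/r^k$, choosing any unit vector if $r^k=0$. Define
$$D^k=r^k+\Psi^k(a^k)/n=r^k+O(\eta^2),$$
with $\Psi^k$ from Lemma 4, or $\Psi^k=0$ if $m=0$. By (8), $\|\zeta^k\|=O(\eta^2+\varepsilon r^k)$.

If $\eta\le r^k\le2r_0$, then (2) gives
$$r^{k+1}-r^k\le\langle a^k,\zeta^k\rangle+O(\|\zeta^k\|^2/r^k)=\langle a^k,\zeta^k\rangle+O(\sigma).$$
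Also $\|a^{k+1}-a^k\|=O(\eta)$, so replacing $a^k$ by $a^{k+1}$ in $\Psi^{k+1}$ costs $O(\eta^3)$. Equations (3) and (8) and Lemma 4 yield
$$D^{k+1}-D^k\le-\frac{\varepsilon\mu}n(r^k-B)+O(\sigma).$$
With $E=B+C_1\sigma/\varepsilon$ and a sufficiently large constant $C_1\ge2$, this becomes
$$D^{k+1}-E\le(1-\varepsilon\mu/n)(D^k-E).$$
If instead $r^k<\eta$, then $D^{k+1}\le2\eta\le E$.

In both cases $(D^k-E)_+$ contracts. For small $c_0$, induction gives $r^k\le2r_0$ at all later steps, so the agents stay in $\mathcal C'$. It follows that $\limsup r^k\le E+O(\eta^2)$. Since $\|y^k\|=O(\eta)$ and $\sigma/\varepsilon=\alpha h+\alpha^3h^2/\gamma$, statement (i) follows.

*Step 2: Matching orbit.* Translate so that $R_c=I$. For the reference costs, (4) commutes with conjugation by any rotation. Let $Q$ be the rotation through $\theta$ about $\mathbf e$. We seek a solution
$$R_i^k=\exp(r\mathbf e)\exp(\eta Q^kz_i)=Q^kR_i^0Q^{-k},\qquad0\le r\le3,$$
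normalized by $\sum_i\langle z_i,\mathbf e\rangle=0$ and $\sum_iz_i^*\operatorname{Im}z_{i\perp}=0$. Here $\perp$ denotes the component in $\mathbb C$. It suffices to satisfy (4) at $k=m$.

Write $\log R_i^0=r\mathbf e+\eta\Lambda_i$. The function $\Lambda_i$ is smooth in $(r,\eta,z_i)$. By (2), $\langle\Lambda_i,\mathbf e\rangle=\langle z_i,\mathbf e\rangle$ at $\eta=0$. Replace $\varepsilon r$ by $\eta^2p$, treating $p$ as a separate unknown. Then (4) becomes
$$G_i:=\eta^{-1}\log\big(\exp(-\eta Q^mz_i)\exp(\eta Q^{m+1}z_i)\big)-s_i^0+\eta p\,\mathbf e+\varepsilon\Lambda_i=0.$$
For $z$ near $z^*$, these functions extend smoothly to $\eta=0$. Their axial components sum to zero there. So $G_0=\eta^{-1}\sum_i\langle G_i,\mathbf e\rangle$ is also smooth. By (1),
$$G_0=np-\tfrac12\sin\theta\,\|z_\perp\|^2\qquad\text{at }\eta=\varepsilon=0.$$

Take as equations the $2n$ planar components, the $n-1$ axial differences, and $G_0=0$. At $\eta=\varepsilon=0$ they do not involve $r$. They are then solved by $z=z^*$, $\theta=2\varphi$ and $p=p^*:=Z\cot\varphi/(4n)$.

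We check that the $3n\times3n$ Jacobian in $(z,\theta,p)$ is invertible. Let $(b_1+\mathrm ib_2+b_3\mathbf e,\theta',p')$ lie in its kernel. By (13),
$$b_1=-\tfrac12\theta'\cot\varphi\,z^*,\qquad(L-I)b_2=\tfrac q2\theta'z^*,\qquad Lb_3=0.$$
Pairing the middle equation with $z^*$ gives $\theta'=0$. Then $b_1=0$, the vector $b_2$ is a multiple of $z^*$, and $b_3$ is constant. The normalizations force $b_2=b_3=0$, and the equation for $G_0$ gives $p'=0$.

The implicit function theorem now gives a solution within $O(\eta)$ of $(z^*,2\varphi,p^*)$, uniformly and continuously in $r\in[0,3]$. The map
$$r\mapsto\eta^2p(r)/\varepsilon=B(1+O(\eta))$$
sends $[0,3]$ into itself, so it has a fixed point. There we obtain an exact solution of (4).

Since $\langle z_i,\mathbf e\rangle=O(\eta)$, we have $r-O(\eta^2)\le d(R_i^k,I)\le r+O(\eta)$. Together with $\eta=O(B)$, this gives (ii).

*Step 3: Open sets of histories.* Keep $R_c=I$. Let $X^k$ collect the scaled errors $e_{ij}^{k-l}/\eta$ for all edges and $0\le l\le m$. Let $X^*$ be the corresponding vector of edge differences of the wave.

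On a tree, the edge errors determine $y$ smoothly. Moreover, $\exp e_{ij}^{k+1}=\exp(-\nu_i)\exp e_{ij}^k\exp\nu_j$, where $\nu_i$ is the increment in (4). Near the orbit $\mathrm{SO}(3)X^*$, and for $r^{k-m}\le5/2$, we therefore have
$$X^{k+1}=\Phi(X^k;\eta,\varepsilon,\xi^{k-m}).$$
The map $\Phi$ is smooth through $\eta=0$, because all $\nu_i$ are equal there and the product above is $I$. It does not depend on $\xi$ when $\varepsilon=0$. Thus
$$X^{k+1}=\Phi_0(X^k)+O(\varepsilon r^{k-m}),\qquad\Phi_0=\Phi(\cdot\,;\eta,\varepsilon,0).$$
The map $\Phi_0$ commutes with rotations, and at $\eta=\varepsilon=0$ it is (11).

Since $m\ge1$, the vector $X^*$ has two nonparallel entries, so $\mathrm{SO}(3)$ acts freely on it. Points near its orbit have unique coordinates $X=U(X^*+w)$, with $U\in\mathrm{SO}(3)$ and $w$ small and normal to the orbit at $X^*$. In these coordinates $\Phi_0$ has the form
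$$(U,w)\mapsto(U\Gamma(w),\psi(w)).$$

At $\eta=\varepsilon=0$, we have $\psi(0)=0$, and $\Gamma(0)$ is the rotation through $2\varphi$ about $\mathbf e$. The tangent space of the orbit accounts for the three unit eigenvalues in Lemma 5. Hence $D\psi(0)$ has spectral radius below one.

For small $\eta$, the map $\psi$ is therefore a uniform contraction of a fixed small ball in an adapted norm. Its fixed point is $w_*=O(\eta)$, and $\Gamma(w_*)$ has a unit axis $a_*=\mathbf e+O(\eta)$. Redefine $a^k=U^ka_*$, and put $\Delta^k=\|w^k-w_*\|$. For a constant $\vartheta<1$,
$$\Delta^{k+1}\le\vartheta\Delta^k+O(\varepsilon r^{k-m}),\qquad\|a^{k+1}-a^k\|=O(\Delta^k+\varepsilon r^{k-m}).\tag{14}$$

Next we refine (8) for the reference costs. By (2) and $\sum_iy_i=0$,
$$\sum_i\log R_i^{k-m}=n\xi^{k-m}+O(\eta^2),\qquad\sum_iy_i^k\times\log R_i^{k-m}=O(\eta^2).$$
The vector $A^k/\eta^2$ is a smooth equivariant function of $(X^k,\eta)$, whose value at $(X^*,0)$ is (12). Lemma 1 thus gives
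$$\zeta^k=\varepsilon Ba^k-\varepsilon\xi^{k-m}+O(\eta^3+\eta^2\Delta^k).\tag{15}$$
Put $u^k=\langle\xi^k,a^k\rangle\le r^k$. Recall that $\varepsilon B$ is a fixed multiple of $\eta^2$ and that $\eta=O(B)$.

Assume first the condition in (i). Take the open set of interior histories for which $\Delta^0$ is below a small fixed constant. Step 1 keeps the agents in $\mathcal C'$ and eventually gives $r^k=O(B)$. By (14) and (15), eventually $\Delta^k=O(\varepsilon B)$ and $\zeta^k=O(\eta^2)$. Then $\xi^{k-m}=\xi^k+O(\eta^2)$, and (2), (14) and (15) give
$$u^{k+1}-u^k\ge\varepsilon B\,\tfrac{r^k}2\cot\tfrac{r^k}2-\varepsilon u^k-O(\eta^3+\varepsilon B^2)\ge\varepsilon\big(B-u^k-O(B^2)\big).$$
So $\liminf r^k\ge B-O(B^2)$. The first claim of (iii) follows from
$$\max_id(R_i^k,I)\ge\Big\|\frac1n\sum_i\log R_i^k\Big\|\ge r^k-O(\eta^2).$$

Now let $B$ be large, and take the open set of interior histories with $\Delta^0<\varepsilon$. As long as $r^k\le2$, (14) gives $\Delta^k=O(\varepsilon)$. Since $\cot1>0.6$,
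$$u^{k+1}-u^k\ge0.6\,\varepsilon B-O(\varepsilon+\eta^3)\ge\tfrac12\varepsilon B$$
for large $B$ and small $\eta$. Hence $r^k$ eventually exceeds $2$. At that step every agent is at distance at least $2-O(\eta)>\pi/2$ from $I$. This completes (iii).

*Step 4: Correction.* The law (5) changes each increment by $O(\eta^2)$. The proof of Lemma 2 therefore still gives $\|y^k\|=O(\eta)$, (7) and (9). By (1),
$$P_i^kv_i^k=v_i^k-\tfrac12\sum_{l=1}^mv_i^{k-l}\times v_i^k+O(\sigma).$$
Summing and using (9) gives $\sum_iP_i^kv_i^k=-A^k+O(\sigma)$. This cancels the coning term in Lemma 1 and leaves $n\zeta^k=-\varepsilon\nabla F(\bar R^k)+O(\sigma)$. Step 1 then applies with $B=0$ and $\Psi^k=0$, which gives (iv). ∎

**Remark 3 (Loss of invariance for arbitrary costs).** The escape argument also works at $\gamma=0$, with $\Delta^0=0$ and with $\varepsilon B$ read as $Z\eta^2\cot\varphi/(4n)$. The costs play no role then. No edge error vanishes along this solution, so its first exit from $\mathcal C$ persists under small perturbations. Thus, for any costs satisfying Assumption 2, any $m\ge1$ and any fixed small $\alpha h$, the ball is not invariant under (4) once $\gamma$ is small enough.

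## VI. Numerical Illustration

For two agents and $m=1$, the wave traverses a regular hexagon of side $\eta$. By (1), six steps rotate both agents, to leading order, through its area $\frac{3\sqrt3}2\eta^2$ about its normal. Balancing this drift against the gradient step $\varepsilon r$ gives $r=\frac{\sqrt3}4\eta^2/\varepsilon$, which is $B$.

The table uses the three five-node trees of [3], with $\alpha=2$, $h=10^{-4}$, $m=1$ and the reference costs. The entries are leading terms in radians, evaluated from the formulas rather than simulated.

| Tree | $Z$ | Longest edge of the wave | $B$ at $\gamma=0.5$ | $B$ at $\gamma=0.005$ |
|---|---|---|---|---|
| Path | 14 | $0.8\times10^{-3}$ | $0.97\times10^{-3}$ | $0.097$ |
| T-tree | 16 | $1.0\times10^{-3}$ | $1.11\times10^{-3}$ | $0.111$ |
| Star | 20 | $1.0\times10^{-3}$ | $1.39\times10^{-3}$ | $0.139$ |

Both values of $\gamma$ satisfy the gain condition of [3]. The smaller one gives the same leading disagreement and one hundred times the bias.

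## VII. Conclusion

With one or more periods of latency, the sampled signum–gradient protocol on $\mathrm{SO}(3)$ can settle at a distance of order $\alpha^2h/\gamma$ from the minimizer. We determined the optimal coefficient on every tree, traced the bias to an attracting wave, and removed it by a local correction. The constants $c_0$ and $C$ are not explicit. We have not determined whether the remainder $\alpha^3h^2/\gamma$ is necessary without latency or after the correction. Latencies that are not multiples of $h$ are also not covered.
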